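# Conditional Teaching Size Takes Every Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that stores concepts in a library may need more examples for the next concept, rather than fewer. Garcia-Piqueras and Hernández-Orallo discovered this phenomenon and called it *interposition*. We show how far it extends. A set of $n$ concepts has $n2^{n-1}$ conditional teaching sizes, one for each concept and each library formed from the others. In every optimal universal language, and for every sufficiently large computable time bound, any chosen subset of these sizes can exceed any computable function of all the remaining ones. Hence conditional teaching size, unlike Kolmogorov complexity, satisfies no nontrivial linear inequality. Any curriculum can be the only affordable one, and the greedy curriculum has no computable guarantee. Deciding whether all lessons can be kept within a budget takes $\Theta(n2^n)$ threshold tests.

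## 1 Introduction

Suppose that a teacher has several concepts to convey, and that the learner answers every set of examples with the shortest program that fits it. The *teaching size* of a concept is the number of bits of examples needed to make the learner find it [1]. Garcia-Piqueras and Hernández-Orallo [2,3] let the learner call previously acquired concepts. This gives the conditional teaching size $TS(c\mid c_1,\dots,c_k)$, and the problem of finding a curriculum of minimal total size.

They proved that this quantity departs from conditional Kolmogorov complexity in two ways. A library can raise the teaching size of a concept [2, Proposition 2], and $K(a|b)<K(b|a)$ is compatible with $TS(a|b)>TS(b|a)$ [2, Theorem 2]. The first construction puts a lookup table in the library and does not bound the cost of teaching that table. The second orders two sizes. Later work relates example sets to description lengths to obtain heuristics for curriculum search [4]. Hardness of sequencing is also known in a different model, where the costs are specified by the instance [5]. To our knowledge, two questions remain open: (1) *Do the conditional teaching sizes of a set of concepts constrain one another, even approximately?* (2) *Is there structure among them that a curriculum algorithm could exploit?*

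For Kolmogorov complexity the first question has a rich answer. Up to logarithmic terms, it obeys exactly the linear inequalities of Shannon entropy [6]. Our first contribution is the opposite answer for teaching size. Label each pair (concept, library) *easy* or *hard*, in any way, and choose any computable function $g$. Theorem 1 gives total concepts and a number $Z$ such that

$$TS\le Z\ \text{ on all easy pairs},\qquad g(Z)<TS<\infty\ \text{ on all hard pairs}.$$

For instance, two concepts may each be taught with $Z$ bits, while each needs more than $2^{2^Z}$ bits once the other is known. Or every concept in a set may be easy exactly when the library has an even number of primitives. The language is not designed for the purpose: the theorem holds in every language with a time-bounded invariance property.

Our second group of contributions answers question (2). Any curriculum can be the only cheap one. The greedy strategy suggested in [2] can fail by any computable amount on four concepts. For the bounded-lesson strategy suggested there, a procedure that tests teaching sizes against the budget may have to test almost half of them.

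The main difficulty is that the language is not under our control. It may contain short programs that imitate our concepts for a long time and then deviate, which turns an easy pair into a hard one. We make repeated attempts on random concepts and show that there are too few such programs to spoil every attempt. This follows the general style of game arguments in algorithmic information theory [7]. We also use secret sharing [8] and arithmetic coding with side information. The latter belongs to online complexity [9], where Bauwens found a different failure of symmetry of information [10].

## 2 Notation and background

We use the setting of [2]. Inputs, outputs and programs are binary strings, and $|x|$ denotes length. A library $B$ is a list of primitives that programs can call. For each library size, the programs form a decidable set and can be simulated step by step. They are ordered by $\prec$, first by length and then lexicographically. The *rank* of a program $p$ is its position in this order, so it is at most $2^{|p|+1}$.

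The size $\delta(w)$ of a finite example set $w$ is the length of its encoding. We only need that $\delta$ is computable and that $\delta(w)$ is at least the length of every input in $w$.

Let $\mathsf f$ be a complexity function. If the longest output in $w$ has length $h$, the time allowed in [2] on an input $x$ of $w$ is

$$\mathsf f_h(|x|)=\max\{\mathsf f(|x|),\ \rho|x|+h\},$$

where we take $\rho$ to be a constant of the language. The learner $\Phi(w|B)$ returns the first program that reproduces $w$ within this time using $B$. A *witness set* for $c$ given $B$ is a finite set $w$ of examples of $c$ such that $\Phi(w|B)$ computes $c$. The least size of a witness set is $TS(c|B)$. We omit $\mathsf f$ from this notation.

Two conventions should be made explicit.

- Examples are true examples of the concept, as in Proposition 2 and the $\mathbb I$-search algorithm of [2].
- Primitives are black boxes. A run, including its number of steps, depends on the library only through the answers to its calls. Thus we do not charge for the internal running time of a primitive, a possibility raised in a footnote of [2].

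**Definition 1.** A language $L$ is *optimal* if, for every oracle Turing machine $U(z,x)$ with $z$ on a separate input tape, there are a constant $k_U$ and a computable nondecreasing function $\tau$ with the following property. For every $z$ there is a program of length at most $|z|+k_U$ such that, whenever $U(z,x)$ halts in $s$ steps with a library as its oracles, the program gives the same output on $x$ with that library within $\tau(s+|x|)$ steps.

This is the invariance property behind Theorem 1 of [2], together with a bound on the simulation time. It holds for the usual universal machine, whose programs consist of a machine description followed by data that is read on demand. We fix an optimal language from now on.

**Definition 2.** Let $[n]=\{1,\dots,n\}$. An *entry* is a pair $e=(i,S)$ with $i\in[n]$ and $S\subseteq[n]\setminus\{i\}$. Its value for concepts $c_1,\dots,c_n$ is $TS(c_i|c_S)$, where $c_S$ is the library $(c_j)_{j\in S}$. A *pattern* is a set $H$ of entries. These are called *hard*, and the others *easy*.

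The value may depend on how the library is indexed. Our bounds hold for all indexings at once. In Sections 3 and 4 we therefore let an entry carry an ordering of $S$, which does not affect membership in $H$. Logarithms are binary.

## 3 Random data and prediction

Fix $n$ and a pattern $H$. Let $\kappa\ge2$ be an integer with $W=2^\kappa\ge 2n$. We will eventually take $\kappa$ large. This section describes the random data from which the concepts will be built.

### 3.1 One round: marks and shares

List the nonempty subsets of $[n]$ as $A_1,\dots,A_m$ in order of nondecreasing cardinality. Then $A_l\not\subseteq A_k$ whenever $l>k$. Put

$$H_k=\{i\in A_k:(i,A_k\setminus\{i\})\in H\}.$$

Draw independent uniform $\kappa$-bit strings $\xi_1,\dots,\xi_{2m}$, which we also read as numbers. Let $D\in\{0,\dots,2m\}$ be the largest number such that $\xi_1=\dots=\xi_D=0$. Each $j\in[n]$ receives a bit $y_j$, its *mark*, and a string $s_j$.

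- **Marks.** If $D=2k-2$ for some $k\le m$ with $H_k\ne\emptyset$, number the members of $H_k$ from zero. The member numbered $\xi_{2k-1}\bmod |H_k|$ gets mark 1. In all other cases marks are 0.
- **Shares.** For each $l\le m$, use fresh random bits to split $(\xi_1,\dots,\xi_{2l-2})$ into $|A_l|$ shares, uniformly subject to their bitwise sum being this string. Give one share to each member of $A_l$. The string $s_j$ consists of all the shares of $j$, followed by $\kappa$ fresh *private* bits.

The idea is as follows. When $D=2k-2$, exactly one member of a nonempty $H_k$ is marked. An economical program for a hard entry will therefore predict 1 if nobody in its library is marked. In a round where nobody at all is marked, these predictions fail together, while programs for the easy entries correctly predict 0.

Let $G=\{D=2m\}$. All marks are 0 on $G$. For an entry $e=(i,S)$ with $A=S\cup\{i\}=A_k$, define a bit $b_e$, an event $J_e$ and a number $\eta_e$:

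| | $b_e$ | $J_e$ | $\eta_e$ |
|---|---|---|---|
| $e$ hard | $1$ | $D=2k-2$ and $y_i=1$ | $W^{-(2k-1)}$ |
| $e$ easy | $0$ | $D=2k-1$ | $W^{-2k}$ |

**Lemma 1.** *For every entry $e=(i,S)$, with $A=S\cup\{i\}$:*

*(a) The conditional probability $\Pr[s_i\mid s_S]$ has the same value at all outcomes.*

*(b) Some function of $(s_A,y_S)$ equals $y_i$ with probability at least $1-\eta_e$.*

*(c) The pair $(s_A,y_S)$ has the same distribution given $G$ as given $J_e$.*

*(d) We have $y_i=b_e$ on $J_e$, and $\Pr[J_e]\ge W\eta_e/(2n)$.*

*Proof.* (a) Both $s_A$ and $s_S$ are linear functions over $\mathbb F_2$ of uniform bits, so each is uniform on its range.

(b) Let $A=A_k$. The shares in $s_A$ determine $\xi_1,\dots,\xi_{2k-2}$. If these are not all zero, they determine all the marks. Otherwise, for an easy entry, guess 0. This can fail only if $D\ge2k$. For a hard entry, guess 1 exactly when all marks in $y_S$ are 0. This is right when $D=2k-2$, so it can fail only if $D\ge 2k-1$.

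(c) For $l>k$, the set $A$ misses a member of $A_l$. Its shares from the $l$-th splitting are therefore uniform, even given all the $\xi$'s and all other splittings. The rest of $s_A$ depends only on $\xi_1,\dots,\xi_{2k-2}$ and fresh bits. Hence $(s_A,\xi_1,\dots,\xi_{2k-2})$ is independent of $(\xi_{2k-1},\dots,\xi_{2m})$.

Each of $G$ and $J_e$ is the intersection of $\{D\ge 2k-2\}$ with an event about the latter variables. So $s_A$ has the same distribution given either event. On both events, $y_S$ is all zero.

(d) The first claim is immediate. For an easy entry, $\Pr[J_e]=W^{-(2k-1)}(1-1/W)$. For a hard entry, at least $\lfloor (W-1)/n\rfloor\ge W/(2n)$ nonzero values of $\xi_{2k-1}$ select $i$, so $\Pr[J_e]\ge W^{-(2k-2)}/(2n)$. ∎

### 3.2 Many rounds: codes and contenders

Perform $R=W^{2m}$ independent rounds. An outcome is a uniform string $\omega\in\{0,1\}^\nu$, where $\nu\ge R$ is the total number of random bits. Write $G_t$ and $J_{e,t}$ for the events $G$ and $J_e$ in round $t$.

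The *header* $Y_{j,0}$ consists of $1^j0$ followed by the strings $s_j$ from all rounds. We pad the headers with zeros to a common length $h$. For $1\le t\le R$, let $Y_{j,t}$ be the mark of $j$ in round $t$.

When an entry $e=(i,S)$ is fixed, write $Y_t=Y_{i,t}$ and $X_t=(Y_{j,t})_{j\in S}$. Let $P_0=\Pr[Y_0\mid X_0]$, which is a constant by Lemma 1(a). Let $p_t$ be the conditional probability $\Pr[y_i\mid s_A,y_S]$ of the mark that occurs in round $t$, and put

$$P_t=P_0\,p_1\cdots p_t.$$

Since $\Pr[s_i|s_S]\cdot\Pr[y_i|s_A,y_S]\ge\Pr[s_A,y_A]$ in each round, we have $P_t\ge P_R\ge 2^{-\nu}$.

A *predictor* is a finite table that assigns an output to each sequence $(X_0,\dots,X_t)$, for $0\le t\le R$.

**Lemma 2.** *From $n,H,\kappa,e$ and a string $u$ one can compute a predictor $\Gamma_u$ with the following property. For every $\omega$ and $t$, there is a string $u$ of length $\lceil\log(1/P_t)\rceil$ for which the first $t+1$ outputs of $\Gamma_u$ at $\omega$ are $Y_0,\dots,Y_t$.*

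*Proof.* This is arithmetic coding. Divide $[0,1)$ into half-open intervals according to the distribution of $Y_0$ given $X_0$. Output the header whose interval contains the binary fraction $0.u$.

At each later time, subdivide the current interval according to the distribution of $y_i$ given that round's $(s_A,y_S)$, and output the mark whose interval contains $0.u$. The conditioning values are read from the side information and the decoded header. If they have probability zero, output 0 from then on.

The interval belonging to the true $Y_0,\dots,Y_t$ has length $P_t$. It therefore contains a binary fraction with $\lceil\log(1/P_t)\rceil$ digits. ∎

We next bound how many programs can compete with this code. A *guesser* guesses $Y_0$ as a function of $X_0$, and guesses each of $Y_1,\dots,Y_R$ as a function of the whole sequence $(X_0,\dots,X_R)$. It may abstain, which counts as a wrong guess.

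**Lemma 3.** *Let guessers be numbered $r=1,2,\dots$, and let $C\ge1$. Call $r$ a* contender *at $\omega$ if, for some $t\in\{0,\dots,R\}$, it guesses $Y_0,\dots,Y_t$ correctly and $r\le C/P_t$. The number $V$ of contenders satisfies*

$$\mathbb E\min\{R,V\}=O(C\kappa^2\eta_eR),$$

*where the implied constant depends only on $n$.*

*Proof.* We first show that

$$\Pr[r\text{ is a contender}]\le\min\{P_0,\ C/r\}.\tag{1}$$

The guess for $Y_0$ is right with probability at most $P_0$. Condition on values of $Y_0,X_0,\dots,X_R$ for which it is right. All guesses are now fixed. The marks $Y_1,\dots,Y_R$ are conditionally independent, with the distributions used to define $p_t$.

Let $\hat P_t$ be $P_0$ times the conditional probability that the first $t$ marks are guessed correctly. When they are, $P_t=\hat P_t$. To be a contender, $r$ must thus be right up to the least $t$ with $\hat P_t\le C/r$. This has conditional probability at most $C/(rP_0)$, which proves (1).

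Now write $\eta=\eta_e$ and $\beta=\log(1/\eta)\ge2$. Let $\varepsilon$ be the conditional error probability of the function in Lemma 1(b), given $(s_A,y_S)$. Then $\mathbb E\varepsilon\le\eta$, and concavity gives

$$\mathbb E\,p_t^{-1/\beta}=\mathbb E\big[(1-\varepsilon)^{1-1/\beta}+\varepsilon^{1-1/\beta}\big]\le1+\eta^{1-1/\beta}=1+2\eta.$$

The rounds are independent, so $\mathbb E(P_0/P_R)^{1/\beta}\le (1+2\eta)^R\le 2^{3\eta R}$. Put $\Delta=\beta(3\eta R+\log R)$. By Markov's inequality, the event $P_0/P_R>2^\Delta$ has probability at most $1/R$. Outside it, every contender has $r\le C2^\Delta/P_0$. Summing (1) yields

$$\mathbb E\min\{R,V\}\le1+\int_0^{C2^\Delta/P_0}\min\{P_0,C/r\}\,dr\le 1+C(1+\Delta).$$

Finally, $\beta\le\log R=2m\kappa$ and $\eta R\ge1$, so $\Delta=O(\kappa^2\eta R)$. ∎

## 4 Patterns of conditional teaching size

We now place the data on widely separated inputs. A machine that watches the programs of $L$ will choose these inputs.

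### 4.1 Concepts and their programs

A *scheduler* is a Turing machine that, on input $\kappa$, emits a tick at certain steps $M_0<M_1<\cdots$ of its computation. It may stop ticking without halting. If $M_0,\dots,M_t$ exist, with $t\le R$, define total concepts

$$c_j^{\omega,t}(x)=\begin{cases}Y_{j,s}&\text{if }x=0^{M_s}\text{ for some }0\le s\le t,\\ 0&\text{otherwise.}\end{cases}$$

We will have $M_0\ge h$, so every output has length at most $|x|+1$.

Consider a string $z$ made of a self-delimiting description of a scheduler, $n$, $H$, an entry $e$, $\kappa$ and a mode bit, followed by a string $u$. To *prepare* $z$ is to parse it and write down a predictor:

- In mode 1, the predictor is $\Gamma_u$.
- In mode 0, where $|u|=R$, it outputs 0 at time 0 and the $s$-th bit of $u$ at time $s\ge1$.

Malformed strings are rejected, so preparation halts on every $z$.

For each library size below $n$, define an oracle machine $U(z,x)$. It runs the preparation for $|x|$ steps and, if this succeeds, runs the scheduler on $\kappa$ for $|x|$ steps. If $x=0^{M_s}$ for some $s\le R$, it calls each primitive on $0^{M_0},\dots,0^{M_s}$ and outputs the predictor's value on the answers. In all other cases, including answers outside the table, it outputs 0.

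For libraries with the output bound above, the running time of $U$ is bounded by a computable function of $|x|$ that does not depend on $z$. Definition 1 therefore gives a computable function $\mathsf f_0$, depending only on $L$ and $n$, and programs $q_z$ of length $|z|+O(1)$ that simulate $U(z,\cdot)$ within time $\mathsf f_0$ on these libraries.

### 4.2 The scheduler

Fix computable functions $\mathsf f\ge\mathsf f_0$ and $g$. A program is *listed* if its rank is at most $W2^\nu$. It *passes $c$ up to $N$* if it outputs $c(x)$ within $\mathsf f_h(|x|)$ steps for all $x$ with $|x|\le N$.

Our scheduler will construct numbers

$$M_0=N_0<M_1\le N_1<M_2\le N_2<\cdots.$$

Suppose it has reached $M_t$, with $t\ge1$. The *leader* of an entry $e=(i,S)$ at $(\omega,t)$ is the first listed program that passes $c_i^{\omega,t-1}$ up to $N_{t-1}$ with library $c_S^{\omega,t-1}$. Let $d$ be the concept obtained from $c_i^{\omega,t-1}$ by setting its value on $0^{M_t}$ to $b_e$. We would like the leader to compute $d$.

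**Definition 3.** For $N\ge M_t$, the entry $e$ is *spoiled* at $(\omega,t,N)$ if one of the following holds, with all runs using the library $c_S^{\omega,t}$.

- **(S1)** There is no leader, or the leader does not pass $d$ up to $N$.
- **(S2)** The entry is hard, and some program preceding the leader does both of the following. It outputs $Y_0$ on $0^{M_0}$ within $\mathsf f_h(M_0)$ steps. It outputs $Y_1,\dots,Y_{t-1},0$ on $0^{M_1},\dots,0^{M_t}$, respectively, within $N$ steps each.
- **(S3)** Some program of rank at most $W2^R$ outputs $Y_0$ on $0^{M_0}$ within $N$ steps.

Being spoiled is decidable, and it persists when $N$ increases. Conditions (S2) and (S3) deal with programs that are correct but slow. A teacher could reach such a program by avoiding the inputs on which it is slow.

> **Algorithm:** Scheduler, with input $\kappa$
>
> 1. Wait for more than $h$ steps, and longer than the preparation time of every $z$ with $|z|\le\nu+\kappa$. Tick, thereby defining $M_0$. Set $N_0=M_0$.
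> 2. For $t=1,\dots,R$:
>
>    (a) Let $Z_t$ be the largest size of an example set $\{\langle x,c_j^{\omega,t-1}(x)\rangle:|x|\le N_{t-1}\}$, over all $j$ and $\omega$.
>
>    (b) For every entry $(i,S)$ and every $\omega$, run each listed program with library $c_S^{\omega,t-1}$ on each $x$ with $|x|\le N_{t-1}$, for $\max\{N_{t-1},\mathsf f_h(|x|)\}$ steps.
>
>    (c) Wait until the step count exceeds $N_{t-1}$, $g(Z_t)$ and the length of every query made in (b). Tick, thereby defining $M_t$.
>
>    (d) Search for the least $N\ge M_t$ such that every $\omega\in G_t$ has an entry spoiled at $(\omega,t,N)$. If it is found, set $N_t=N$.

All simulations are time-bounded, so only a search in (d) can last forever. Steps (b) and (c) ensure the following property.

**Stability.** If $t<t'$ and $M_{t'}$ exists, then $c_j^{\omega,t}$ and $c_j^{\omega,t'}$ agree on all $x$ with $|x|\le N_t$. On such an input, the first $\max\{N_t,\mathsf f_h(|x|)\}$ steps of a listed program are the same with libraries $c_S^{\omega,t}$ and $c_S^{\omega,t'}$.

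From now on, the strings $z$ describe this scheduler, and implied constants may depend on $L,n,H,\mathsf f,g$ but not on $\kappa$. Then $|z|\le|u|+2\log\kappa+O(1)$. Hence

$$\operatorname{rank}(q_z)\le C\,2^{|u|-1},\qquad C=O(\kappa^2).\tag{2}$$

Take $\kappa$ large enough that $C\le W$ and $|z|\le |u|+\kappa$. If $|u|\le\nu$, the program $q_z$ is then listed, and its preparation finishes on all inputs of length at least $M_0$.

Apply Lemma 2 at time $t-1$. The resulting mode 1 program passes $c_i^{\omega,t-1}$ up to $N_{t-1}$. Thus leaders always exist, and

$$\operatorname{rank}(\text{leader of $e$ at }(\omega,t))\le C/P_{t-1}.\tag{3}$$

**Proposition 1.** *For all sufficiently large $\kappa$, one of the searches in step (d) never ends.*

*Proof.* Suppose that all $R$ searches end. The numbers $M_t,N_t$ are then all defined, and they do not depend on $\omega$. Fix an entry $e=(i,S)$. Let $F_t$ be the event that (S1) or (S2) holds for $e$ at $(\omega,t,N_t)$.

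This event is determined by $X_0,\dots,X_t$ and $Y_0,\dots,Y_{t-1}$. It therefore depends on round $t$ only through that round's $(s_A,y_S)$. By Lemma 1(c) and independence of the rounds,

$$\Pr[F_t\mid G_t]=\Pr[F_t\mid J_{e,t}].\tag{4}$$

Turn the listed program of rank $r$ into guesser $r$. Its guess for $Y_0$ is its output on $0^{M_0}$ within $\mathsf f_h(M_0)$ steps with library $c_S^{\omega,0}$. Its guess for $Y_s$, $s\ge1$, is its output on $0^{M_s}$ with library $c_S^{\omega,R}$ and no time limit. It abstains where there is no output. All remaining guessers always abstain.

Fix $\omega$, and consider a round $t$ with $\omega\in F_t\cap J_{e,t}$. Here $Y_t=b_e$, so $d=c_i^{\omega,t}$. We charge $t$ to a contender.

*1st case: (S1) holds.* By stability, the leader guesses $Y_0,\dots,Y_{t-1}$ correctly, so by (3) it is a contender. Charge $t$ to it. It fails to pass $c_i^{\omega,t}$ up to $N_t$, so by stability it is never the leader again. Each contender receives at most one charge of this kind.

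*2nd case: (S2) holds.* The program in (S2) precedes the leader. By stability it guesses $Y_0,\dots,Y_{t-1}$ correctly, so it too is a contender. Charge $t$ to it. Again by stability, its guess for $Y_t$ is 0, whereas $Y_t=1$. Thus $t$ is the position of its first wrong guess. Each contender receives at most one charge of this kind as well.

There are consequently at most $2\min\{R,V\}$ such rounds. By (4), Lemma 1(d) and Lemma 3,

$$\frac1R\sum_{t=1}^R\Pr[F_t\mid G_t]\le\frac{2\,\mathbb E\min\{R,V\}}{R\Pr[J_e]}=O\!\left(\frac{\kappa^4}{W}\right).\tag{5}$$

It remains to consider (S3). The header $Y_0$ contains $\kappa R$ private bits, which are uniform even given the library and $G_t$. The probability of (S3) given $G_t$ is therefore at most

$$W2^R\cdot2^{-\kappa R}.\tag{6}$$

Both (5) and (6) tend to zero as $\kappa$ grows, and the number of entries depends only on $n$. So for large $\kappa$ there are $t$ and $\omega\in G_t$ with no entry spoiled at $(\omega,t,N_t)$. This contradicts the choice of $N_t$. ∎

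### 4.3 Arbitrary interposition

**Theorem 1.** *Let $L$ be an optimal language and $n\ge1$. There is a computable function $\mathsf f_0$ such that the following holds for every computable $\mathsf f\ge\mathsf f_0$. For every pattern $H$ and every computable $g:\mathbb N\to\mathbb N$, there are arbitrarily large numbers $Z$ and distinct total concepts $c_1,\dots,c_n$ such that*

$$TS(c_i|c_S)\le Z\quad\text{for }(i,S)\notin H,$$

$$g(Z)<TS(c_i|c_S)<\infty\quad\text{for }(i,S)\in H,$$

*for every indexing of the libraries. Each concept is 0 on all but finitely many inputs.*

*Proof.* Take $\kappa$ large, and let $t$ be the stage whose search never ends. The set $G_t$ is finite, and being spoiled persists as $N$ grows. Hence some $\omega\in G_t$ has no spoiled entry at $(\omega,t,N)$ for any $N$.

All marks in round $t$ are 0, so we may put

$$c_j=c_j^{\omega,t}=c_j^{\omega,t-1},\qquad Z=Z_t.$$

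The headers make the concepts distinct, and $Z\ge M_0\ge h\ge\kappa$. Fix an entry $(i,S)$ and let $q$ be its leader. Since (S1) never holds, $q$ computes $d$ on all inputs within time $\mathsf f_h$.

*All values are finite.* There are no ticks after $M_t$. So Lemma 2 at time $t$ gives a program that computes $c_i$ everywhere within time $\mathsf f$. For each earlier program that does not compute $c_i$, choose an example of $c_i$ that it fails to reproduce. These finitely many examples form a witness set.

*Easy entries.* Here $d=c_i$. Let $w$ consist of all examples of $c_i$ with input length at most $N_{t-1}$. Its longest output is the header, so the time bound is $\mathsf f_h$. By the definition of the leader, $\Phi(w|c_S)=q$. Hence $TS(c_i|c_S)\le\delta(w)\le Z$.

*Hard entries.* Here $d$ differs from $c_i$ exactly on $0^{M_t}$. Suppose that $w$ is a witness set with $\delta(w)\le g(Z)$. Since $g(Z)<M_t$, the input $0^{M_t}$ does not occur in $w$. Let $p=\Phi(w|c_S)$, which computes $c_i$.

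*1st case: $w$ contains the input $0^{M_0}$.* The time bound is $\mathsf f_h$, and $q$ is compatible with $w$. Since $q$ does not compute $c_i$, we have $p\prec q$. Now $p$ outputs the header in time, and it eventually gives the correct outputs on $0^{M_1},\dots,0^{M_t}$. So (S2) holds for large $N$, a contradiction.

*2nd case: $w$ does not contain $0^{M_0}$.* The mode 0 program with $u=Y_1\cdots Y_R$ is compatible with $w$. By (2) its rank is at most $W2^R$, and hence so is the rank of $p$. But $p$ eventually outputs the header on $0^{M_0}$. So (S3) holds for large $N$, again a contradiction. ∎

The word "computable" cannot be dropped from the hypothesis on $g$. Only finitely many concepts have unconditional teaching size at most $Z$. Thus, when all entries $(i,\emptyset)$ are easy, some function of $Z$ bounds every finite value. For $n\ge2$, Theorem 1 shows that no computable function does so.

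In the corollaries below, $\mathsf f$ is as in Theorem 1 and libraries are indexed by any fixed rule. We write $TS_e$ for the value of the entry $e$.

**Corollary 1.** *Over the tuples of $n$ distinct concepts with all values finite, no $TS_e$ is bounded by a computable function of the other values. If real coefficients $a_e$ satisfy*

$$\sum_e a_e\,TS_e\ \ge\ -o\big(\max_e TS_e\big)$$

*on these tuples, then every $a_e$ is nonnegative.*

*Proof.* Take $H=\{e\}$. For the first claim, let $g(Z)$ be the maximum of the proposed bound over arguments at most $Z$. For the second, take $g(Z)=Z^2$, divide by $TS_e$ and let $Z$ grow. ∎

In particular, monotonicity in the library, the triangle inequality, and the symmetry of $TS(a)+TS(b|a)$ in $a$ and $b$ all fail, even up to constant factors.

## 5 Minimal curriculum: lower bounds

A curriculum partitions the concepts into sequences, called branches. Each concept is taught with its predecessors in its branch as the library, and the cost is the sum of these $n$ teaching sizes [2].

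**Corollary 2.** *For every curriculum $\pi$ on $[n]$ and every computable $g$, there are concepts and a number $Z$ such that $\pi$ costs at most $nZ$ and every other curriculum costs more than $g(Z)$.*

*Proof.* Make only the $n$ entries used by $\pi$ easy. A curriculum is determined by its entries, so every other curriculum uses a hard one. ∎

### 5.1 The greedy strategy

The first alternative to $\mathbb I$-search suggested in [2] is to maximise the local reduction in teaching size. We formalise it as follows. At each step, append an untaught concept $c$ to an existing or new branch, with library $B$, so as to maximise $TS(c)-TS(c|B)$.

**Corollary 3.** *For every computable $g$, there are four concepts and a number $Z$ such that the minimal curriculum costs at most $4Z$, while every greedy curriculum costs more than $g(Z)$. This holds with exact knowledge of all teaching sizes and any way of breaking ties.*

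*Proof.* We may assume that $g(Z)\ge2Z$. Let the easy entries be

$$(1,\emptyset),\ (2,\emptyset),\ (2,\{1\}),\ (3,\{1\}),\ (3,\{2\}),\ (4,\{1,2\}),\ (3,\{1,2,4\}).$$

The curriculum $1\to2\to4\to3$ uses only easy entries.

Suppose that a greedy run does so too. It starts with 1 or 2. Appending 3 then gives a reduction greater than $g(Z)-Z\ge Z$, while every other easy move gives at most $Z$. So it appends 3. The library $\{1,2\}$ can no longer arise, and 4 must be taught through a hard entry, a contradiction. ∎

### 5.2 Bounded lessons

The second suggestion in [2], inspired by the zone of proximal development, is to keep every lesson within a budget $Z$. Call such a curriculum *feasible*. Whether one exists is determined by the $n2^{n-1}$ tests "is $TS(c_i|c_S)\le Z$?". Pruning on the basis of these tests can save at most a factor of about two in the worst case.

**Theorem 2.** *Let $n\ge2$, let $\mathsf f$ be a sufficiently large computable complexity function, and let $g$ be computable. There is a budget $Z$ for which every deterministic procedure that decides whether a feasible curriculum exists, and accesses the $n$ concepts only through these tests, needs at least*

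$$(n-1)2^{n-2}$$

*tests in the worst case. This remains true under the promise that either a feasible curriculum exists or every curriculum costs more than $g(Z)$.*

*Proof.* We may assume that $g(Z)\ge Z$. Apply Theorem 1 to a larger set of concepts, divided into groups of $n$, with one group carrying each pattern on $[n]$. All patterns are then realised with the same $Z$.

Restrict attention to patterns in which $(1,\emptyset)$ is easy and all other entries $(i,S)$ with $1\notin S$ are hard. The remaining $(n-1)2^{n-2}$ entries are free. View them as the arcs $S\to S\cup\{i\}$ of the directed cube on the sets containing 1. A feasible curriculum exists exactly when the set $E$ of easy arcs contains a path from $\{1\}$ to $[n]$.

We use the parity method of Rivest and Vuillemin [11]. If a procedure always leaves some arc untested, each accepting leaf of its decision tree contributes zero to

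$$\sum_{E\text{ containing such a path}}(-1)^{|E|}.$$

But this sum is $\pm1$. This is a known fact from network reliability [12], and we include a proof.

Group the sets $E$ by the set of vertices reachable from $\{1\}$, which must contain $[n]$. If some vertex is unreachable, it has an outgoing arc. Toggling one fixed such arc preserves the group and reverses the sign, so the group contributes zero.

The cube is acyclic. Hence all vertices are reachable exactly when each vertex other than $\{1\}$ has an incoming arc in $E$. The sum over this last group factorises over those vertices, and each factor is $-1$. ∎

## 6 Conclusions and future work

Interposition can be prescribed independently for every concept and every library, with any computable gap, in every optimal language. Thus the non-monotonicity results of [2] cannot be offset by an approximate monotonicity law or a chain rule. Worst-case guarantees for curriculum search need further information, such as the description lengths used in [4], or a restricted class of concepts.

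Two questions remain. Theorem 1 prescribes two levels of difficulty, and we do not know whether three or more separated levels can be prescribed in every optimal language. The proof also relies on embedding data in programs with only additive overhead, so it does not cover languages in which this costs a constant factor.
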